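# Round-Optimal Adversarial Prediction for General Multiclass Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial prediction provides a convex, Fisher consistent surrogate for every multiclass loss matrix, but consistency presumes unlimited features. We ask whether polynomially many features let it match an arbitrary statistical query learner, and how often those features must be chosen anew. The setting is agnostic learning with a known input distribution. For every loss, we show that $O(1/\varepsilon^2)$ rounds of feature selection reproduce the guarantee of any learner up to an additive $\varepsilon$. The number of rounds is independent of the learner's query count and tolerance. This bound is optimal for every loss that has no *equalizer*, a label distribution under which all predictions cost the same. With fewer rounds, every Lipschitz surrogate, convex or not, needs exponential size. We also characterize the losses for which one fixed feature map suffices. The zero-one and absolute losses need one round, whereas the squared and abstention losses need $\Theta(1/\varepsilon^2)$.

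## 1 Introduction

In general multiclass classification, a matrix specifies the cost of each prediction for each true label. Ordinary classification, ordinal regression and classification with abstention are all of this form. The usual way to train a predictor is to fix a feature map and minimize a surrogate loss over linear scores.

Fathony et al. (2018), building on Asif et al. (2015), derive a surrogate for every loss matrix from a game. The predictor faces an adversary who keeps the input distribution fixed and chooses any conditional label distribution that matches the observed feature moments. The dual of this game is a convex risk minimization problem, and it is Fisher consistent.

Fisher consistency, however, concerns the limit in which the features can express every function. With limited features, one would like to know whether the method loses anything against a different algorithm. For the binary zero-one loss, regression on fixed polynomial features is optimal among statistical query algorithms in several agnostic settings (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). For a general loss, the available simulation of a learner with tolerance $\tau$ changes its features $O(1/\tau^2)$ times (Feldman, 2012, 2017). This number typically grows polynomially with the input dimension, even at constant accuracy.

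We show that the dependence on $\tau$ can be removed entirely, and that the remaining dependence on the accuracy is governed by the loss matrix.

### 1.1 Contributions of the Paper

The loss matrix is fixed throughout, and constants may depend on it.

1. **An upper bound for every loss.** Any agnostic statistical query learner can be matched, up to $\varepsilon$, by adversarial prediction with $O(1/\varepsilon^2)$ rounds of feature selection and polynomial overhead in queries and tolerance (Theorem 5).
2. **A matching lower bound.** For every loss without an equalizer, there are problems learnable with polynomially many queries on which $c/\varepsilon^2$ rounds require exponential size. Each round may fit an arbitrary Lipschitz surrogate, and the final prediction rule is unrestricted (Theorem 12).
3. **A characterization of fixed features.** One round matches every learner, up to a constant factor in regret, if and only if the loss has an equalizer whose support distinguishes all predictions (Theorems 4 and 10).

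These results count rounds, features and precision. They make no claim about running time.

### 1.2 Paper Organization

Section 2 defines the model and reviews earlier work. Section 3 extracts features from a learner and treats the one-round case. Section 4 gives the algorithm for general losses. Section 5 proves the lower bounds.

## 2 Preliminaries and Related Works

### 2.1 General Multiclass Classification

Let $\mathcal Y=[k]$ be the labels, $\mathcal A$ a finite set of at least two predictions, and $L:\mathcal A\times\mathcal Y\to[0,1]$ the loss. For a label distribution $q$, write
$$L(a,q)=\sum_y q_yL(a,y),\qquad H(q)=\min_aL(a,q),\qquad r_a(q)=L(a,q)-H(q).$$
We assume that no prediction is redundant: each $a$ is the unique minimizer for some distribution $q^a$. Only the lower bounds use this assumption.

**Definition 1.** An *equalizer* is a distribution $q$ with $r_a(q)=0$ for all $a$. The equalizers form a convex set, so one of them has the largest support, $\mathcal Y_0$. If there is none, put $\mathcal Y_0=\emptyset$. The loss is *anchored* if any two distinct predictions have different losses at some label in $\mathcal Y_0$.

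The four losses studied by Fathony et al. (2018), scaled to $[0,1]$, divide as follows.

1. **Zero-one loss.** The uniform distribution is an equalizer, so the loss is anchored.
2. **Absolute loss.** The distribution $(\frac12,0,\dots,0,\frac12)$ is an equalizer, and label $1$ distinguishes all predictions. The loss is anchored.
3. **Squared loss, $k\ge3$.** The expected loss is strictly convex in the prediction, so there is no equalizer.
4. **Abstention with a penalty in $(0,1-1/k)$.** The $k$ ordinary predictions tie only at the uniform distribution, where abstaining is strictly better. There is no equalizer.

### 2.2 Agnostic Learning and Statistical Queries

A *problem* consists of a finite set $\mathcal X$, a known distribution on it, and a class $\mathcal C\subseteq\mathcal A^{\mathcal X}$. The conditional label distribution $\eta(x,y)$ is unknown and arbitrary. For functions on $\mathcal X\times\mathcal Y$, put
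$$\langle f,g\rangle=\mathbb E_x\sum_yf(x,y)g(x,y).$$
For a possibly randomized predictor $h$, let $L_h(x,y)$ be the expected value of $L(h(x),y)$. Its *risk* is $\langle\eta,L_h\rangle$, and its *regret* is its risk minus $\min_{c\in\mathcal C}\langle\eta,L_c\rangle$.

A statistical query of tolerance $\tau$ is a function $\phi:\mathcal X\times\mathcal Y\to[-1,1]$, answered by any number within $\tau$ of $\langle\eta,\phi\rangle$ (Kearns, 1998). For $\tau,\alpha\in(0,1]$, an *$(m,\tau,\alpha)$-learner* is a deterministic algorithm that makes $m$ adaptive queries and has regret at most $\alpha$ for all $\eta$ and all valid answers. Section 3.1 also covers randomized learners. A *batch* is a set of queries submitted together.

Fitting a general surrogate may reveal more than one batch does. We therefore state our lower bounds for a stronger kind of round.

**Definition 2.** A *stage* of size $N$ and dimension $d$ specifies features $\Phi:\mathcal X\to[-1,1]^N$ and a surrogate $S:\mathbb R^d\times\mathcal Y\to\mathbb R$. Each $S(\cdot,y)$ is $1$-Lipschitz in $\ell_\infty$, with $|S(0,y)|\le1$. The stage returns the entire function
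$$W\mapsto\mathbb E\,S(W\Phi(x),y),\qquad W\in[-N,N]^{d\times N},$$
with error at most $1/N$ everywhere. Later stages and the final predictor may depend arbitrarily on the answers.

A batch of $m$ queries with tolerance $\tau$ is a stage of dimension $k$ and size $\lceil\max(km,1/\tau)\rceil$: use the features $\phi_l(x,y')$ and $S(u,y)=u_y$.

### 2.3 Related Methods and Bounds

**Adversarial prediction.** The equivalence of robust prediction and generalized entropy maximization is due to Grünwald and Dawid (2004). Related developments include Farnia and Tse (2016), Finocchiaro et al. (2019) and Nowak-Vila et al. (2020).

**Optimality of fixed features.** Kalai et al. (2008) introduced agnostic learning by $L_1$ polynomial regression. Matching lower bounds use the duality between approximation and moment matching (Dachman-Soled et al., 2015; Gollakota et al., 2020; Diakonikolas et al., 2021; Diakonikolas and Kane, 2026). Theorem 4, the easy direction of our characterization, adapts this duality to loss matrices.

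**Simulating a learner.** The closest predecessors of Theorem 5 are Feldman (2012, 2017). They run the learner on a reference distribution and update the reference when a query exposes a discrepancy. Each update makes progress of order $\tau^2$. We keep this outline but obtain progress of order $\varepsilon^2$ per batch. Our down-weighting step is related to filtering in robust estimation (Diakonikolas et al., 2016). Casacuberta et al. (2026) reduce agnostic learning to $\mathrm{poly}(1/\varepsilon)$ multiaccuracy calls. Each such call is itself a learning problem, whose adaptivity is not bounded by the reduction.

**Benefits of adaptivity.** Kasiviswanathan et al. (2011) separate adaptive from nonadaptive queries by masking one secret with another, an idea we use in Section 5. Daniely and Feldman (2019) and Dagan and Feldman (2020) give separations with unknown input distributions. Malach et al. (2021) and Barzilai (2026) separate learned from fixed features. These results restrict the labels or leave the input distribution unknown. Our hard classes must remain learnable under every label distribution, including those that erase the masked secrets.

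## 3 Adversarial Prediction Formulation

Suppose that features $\phi_l$ have been queried with tolerance $\tau'$, giving answers $z_l$. The adversary chooses a conditional distribution from
$$\Xi=\{q:\ |\langle q,\phi_l\rangle-z_l|\le\tau'\text{ for all }l\}.$$
The *adversarial predictor* $\hat h$ minimizes $\max_{q\in\Xi}\langle q,L_h\rangle$. The dual problem is minimization of the adversarial surrogate of Fathony et al. (2018), with the estimated moments and an $\ell_1$ penalty. Since $\eta\in\Xi$, every predictor $h$ satisfies
$$\langle\eta,L_{\hat h}\rangle\le\max_{q\in\Xi}\langle q,L_h\rangle.\tag{1}$$

### 3.1 Features Obtained from a Learner

To *simulate* a learner on a known conditional distribution $q$ means to answer each query $\phi$ with $\langle q,\phi\rangle$. This uses no labels.

**Lemma 3.** Simulate an $(m,\tau,\alpha)$-learner on $q$, obtaining queries $\phi_1,\dots,\phi_m$ and a predictor $h$. Let $c\in\mathcal C$ and $g=L_h-L_c$. Then there are $\theta\in\mathbb R^m$, a function $\nu(x)$ and a function $t(x,y)\ge0$ such that
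$$g+t=\nu+\theta\cdot\phi,\qquad\langle q,g+t\rangle\le\alpha,\qquad\|\theta\|_1\le2/\tau.\tag{2}$$

**Proof.** The simulated answers are valid for every $\eta'$ with $|\langle\eta'-q,\phi_l\rangle|\le\tau$ for all $l$. Every such $\eta'$ therefore has $\langle\eta',g\rangle\le\alpha$. By linear programming duality, some $\theta$ satisfies
$$\mathbb E_x\max_y(g-\theta\cdot\phi)+\langle q,\theta\cdot\phi\rangle+\tau\|\theta\|_1\le\alpha.$$
Put $\nu=\max_y(g-\theta\cdot\phi)$ and $t=\nu+\theta\cdot\phi-g$. Then $\langle q,g+t\rangle+\tau\|\theta\|_1\le\alpha$. Since $\langle q,g+t\rangle\ge-1$, both inequalities follow. ∎

**Randomized learners.** Suppose that the learner has a seed $\omega$ from a finite set and expected regret at most $\alpha$. Consider the oracle that gives the simulated answers for as long as they are valid. It shows that every $\eta'$ satisfies
$$\mathbb E_\omega\langle\eta',g_\omega\rangle\le\alpha+\tau^{-1}\mathbb E_\omega\max_l|\langle\eta'-q,\phi_{\omega,l}\rangle|.$$
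The minimax theorem gives (2) with $g_\omega$ and $\theta_\omega\cdot\phi_\omega$ averaged over seeds, where $\|\theta_\omega\|_1\le1/\tau$. By Hoeffding's inequality, some set of $O(\log(k|\mathcal X||\mathcal C|)/(\tau\varepsilon)^2)$ seeds approximates these averages within $\varepsilon/2$ for all $x,y,c$. Thus Lemma 3 holds with $m$ multiplied by this number and $\alpha$ replaced by $\alpha+2\varepsilon$. Our upper bounds use the learner only through this lemma.

### 3.2 Anchored Losses

**Theorem 4.** Let $L$ be anchored. Let $q^\circ$ be an equalizer with support $\mathcal Y_0$ and smallest positive entry $\beta$. Suppose that a problem has an $(m,\tau,\alpha)$-learner, and let $\varepsilon\in(0,1)$.

(a) If $\mathcal Y_0=\mathcal Y$, adversarial prediction with $m+1$ fixed features and tolerance $\tau\varepsilon/6$ has regret at most $\alpha/\beta+\varepsilon$.

(b) In general, one stage of dimension at most $k$ and size $O(m+1/\tau+1/\varepsilon)$ gives regret $O(\alpha)+\varepsilon$.

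**Proof.** Apply Lemma 3 to the constant reference $q^\circ$ and an optimal concept $c$. All predictions tie under $q^\circ$, so $\langle q^\circ,g\rangle=0$. Hence
$$\mathbb E_x\sum_{y\in\mathcal Y_0}t(x,y)\le\alpha/\beta,\qquad L_c=L_h-\theta\cdot\phi-\nu+t.$$

(a) Use the features $\phi_1,\dots,\phi_m,L_h$ and $\tau'=\tau\varepsilon/6$. Every $q\in\Xi$ satisfies
$$\langle q-\eta,L_c\rangle\le2\tau'(1+2/\tau)+\langle q,t\rangle\le\varepsilon+\alpha/\beta.$$
Now apply (1) to $c$.

(b) For $v\in\mathbb R^k$, let $Pv=(v_y-q^\circ\cdot v)_{y\in\mathcal Y_0}$. The points $\bar L_a=PL(a,\cdot)$ are distinct. Let $\delta_0\le1$ be their minimum $\ell_\infty$ distance, and define
$$S(u,y)=\min_a\{L(a,y)+(2/\delta_0)\|u-\bar L_a\|_\infty\}.$$
Decode $u$ to a nearest $\bar L_a$. Every other point is at distance at least $\delta_0/2$, so $S$ bounds the decoded loss from above.

The score $u(x)=P(L_h-\theta\cdot\phi)(x,\cdot)$ is linear in the features $\phi_l(x,y')$ and $L_h(x,y')$, with weights at most $2/\tau$. It differs from $\bar L_{c(x)}$ by $Pt(x,\cdot)$. Its surrogate risk is therefore at most $\langle\eta,L_c\rangle+2\alpha/(\delta_0\beta)$. One stage with the surrogate $\delta_0S/3$ finds an $\varepsilon$-minimizer of the $S$-risk. ∎

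The surrogate in (b) need not be convex. For the absolute loss it can be made convex, because the first coordinate of $\bar L_a$ is affine in $a$. After rescaling that coordinate, use the absolute deviation of the score from $y$, and decode by clipping and unbiased rounding.

## 4 Optimization for General Multiclass Losses

Without an equalizer, $\langle q,t\rangle$ need not be small. The function $t$ can also be of order $1/\tau$ on a tiny set of inputs. The adversary can then explain a large discrepancy in the moments by changing $q$ on that set alone, which makes almost no progress. Our algorithm down-weights the inputs used in such explanations and measures again. We show that this forces the discrepancy to grow geometrically.

**Theorem 5.** For every $k$ there is a constant $C_k$ with the following property. Let $L$ be any loss with $k$ labels, let a problem have an $(m,\tau,\alpha)$-learner, and let $\varepsilon\in(0,1)$. Then Algorithm 1 returns an adversarial predictor with regret at most $\alpha+4\varepsilon$. It uses at most $C_k/\varepsilon^2$ batches. Each has at most $(m+1)(2/\varepsilon)^{C_k}$ queries, of tolerance $\tau'=\tau\varepsilon^2/(400k)$.

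### 4.1 The Algorithm

First replace $\eta$ by $(1-\varepsilon)\eta+\varepsilon/k$. Queries to this distribution can be simulated, and regrets change by at most $2\varepsilon$. We keep the name $\eta$.

Let $\Xi$ contain the conditional distributions that have all entries at least $\varepsilon/k$ and agree within $\tau'$ with every answer so far. This convex set shrinks over time and always contains $\eta$. We select references by maximizing the entropy
$$\Psi(q)=2\langle1,\sqrt q\rangle\in[2,2\sqrt k].$$

The algorithm runs in phases. In a phase, $q$ is the initial maximizer of $\Psi$ on $\Xi$, and $q_s$ is the maximizer after $s$ batches. Simulating the learner on $q$ gives $\phi_1,\dots,\phi_m$ and $h$.

Let $y_0(x)$ be a most likely label under $q$, and write $\psi^0(x)=\psi(x,y_0(x))$ for any function $\psi$. The other labels are partitioned into scales
$$Z_j=\{(x,y):y\ne y_0(x),\ 2^{-j-1}<q(x,y)\le2^{-j}\},\qquad0\le j\le\log_2(k/\varepsilon).$$
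Set
$$\lambda_j=\frac1{(j+1)(j+2)},\qquad T_j=2^{j+1}(j+3),\qquad\gamma_j=\frac{2^j\lambda_j}{8k^2},\qquad\Lambda=\sup_{j\ge0}\frac{T_j}{\gamma_j^2}<\infty.$$

**Procedure Filter$(u,j)$**, for a weight $u:\mathcal X\to[0,1]$.

1. Set $v_0=u\mathbf 1_{Z_j}$.
2. For $i=0,\dots,T_j-1$, add $v_i$ and the $m$ functions $v_i(\phi_l-\phi_l^0)/2$ to the next batch. If this is batch $s$, put $e_i=q_s-q$ and $v_{i+1}=v_i(1-|e_i|)$.
3. Return $u'(x)=u(x)-\max_y(v_0-v_{T_j})(x,y)$.

A *schedule* $(j_1,\dots,j_p)$ starts from $u\equiv1$ and applies Filter at these scales in turn. Its *levels* are $R_0=\varepsilon$ and $R_i=(1+\gamma_{j_i})R_{i-1}$. It is *admissible* if $R_{p-1}\le2$. Since $T_j\le\Lambda\gamma_j^2$, induction gives
$$T_{j_1}+\dots+T_{j_i}\le\Lambda R_i^2/\varepsilon^2.\tag{3}$$

**Algorithm 1.** The constant $c_0>0$ depends only on $k$ and is fixed below.

1. Start a phase: compute $q$ and simulate the learner on it.
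2. Run all admissible schedules in parallel, sharing the batches and the distributions $q_s$.
3. As soon as $\Psi(q)-\Psi(q_s)\ge c_0s\varepsilon^2$ for some $s\ge1$, interrupt the phase and return to step 1.
4. If all schedules finish, query $L_h$ and return the adversarial predictor for $\Xi$.

### 4.2 Theoretical Guarantee

**Lemma 6.** If $\Psi(q)-\Psi(q_s)\le\kappa$, then
$$\langle|q_s-q|,\mathbf 1_{Z_j}\rangle\le2^{-j/2}\kappa+2\sqrt k\,2^{-3j/4}\sqrt\kappa.$$

**Proof.** Put $D=\sqrt{q_s}-\sqrt q$. Direct expansion gives
$$\Psi(q)-\Psi(q_s)=\langle D^2,q^{-1/2}\rangle-\langle q_s-q,q^{-1/2}\rangle.$$
The last inner product is nonpositive by optimality of $q$. Hence $\langle D^2,\mathbf 1_{Z_j}\rangle\le2^{-j/2}\kappa$. Now use $|q_s-q|\le D^2+2\sqrt q\,|D|$, the Cauchy–Schwarz inequality, and $\langle q,\mathbf 1_{Z_j}\rangle\le k2^{-j}$. ∎

**Lemma 7.** If $c_0$ is small enough and a phase is not interrupted, then $h$ has regret at most $\alpha+\varepsilon$.

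**Proof.** Suppose that $\langle\eta,g\rangle>\alpha+\varepsilon$ for some $g=L_h-L_c$. Take $\theta$ and $t$ from Lemma 3, and define
$$\Gamma(u)=\langle u(\eta-q),g\rangle-\langle uq,t\rangle.$$
Then $\Gamma(1)>\varepsilon$, and $\Gamma(u)\le2$ for every weight $u$. We prove the following claim.

> If a schedule has reached weight $u$ and level $R\le\Gamma(u)$, then for some $j$ the next call Filter$(u,j)$ returns $u'$ with $\Gamma(u')\ge(1+\gamma_j)R$.

Since $R\le2$, every such extension is admissible and is run. The claim therefore produces an infinite sequence of geometrically increasing levels bounded by $2$, which is a contradiction.

*Step 1: choosing the scale.* By (2),
$$f:=\theta\cdot(\phi-\phi^0)=(g-g^0)+t-t^0.$$
Define the linear functional $\rho(v)=\langle v(\eta-q),f\rangle-\langle v\eta,t\rangle$. The function $f$ vanishes at $y_0(x)$ and differs from $g+t$ by a function of $x$. Therefore
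$$\sum_j\rho(u\mathbf 1_{Z_j})\ge\langle u(\eta-q),g+t\rangle-\langle u\eta,t\rangle=\Gamma(u)\ge R.$$
Since $\sum_j\lambda_j\le1$, some scale $j$ has $\rho(v_0)\ge P:=\lambda_jR$. Fix this $j$ and write $T=T_j$.

*Step 2: the adversary moves little at this scale.* There is no interruption, so by (3) Lemma 6 applies throughout this call with $\kappa=c_0(\Lambda R^2+T\varepsilon^2)$. Using $\varepsilon\le R\le2$ and $2^j\varepsilon\le k$, we have
$$\kappa\le2c_0\Lambda TR^2\qquad\text{and}\qquad\kappa\le2c_0\big(\Lambda+k(j+3)\big)R.$$
Use the first bound under the square root in Lemma 6 and the second in its linear term. The result is $O_k\big(\sqrt{c_0}\,(j+3)2^{-j/4}R\big)$. Exponential decay dominates every polynomial in $j$. We can therefore fix $c_0$, depending only on $k$, so that
$$\langle|e_i|,\mathbf 1_{Z_j}\rangle\le\xi:=\frac{P}{100k^2(j+3)}\qquad\text{for all }i<T.\tag{4}$$

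*Step 3: a recursion.* Put
$$d_i=v_0-v_i,\qquad A_i=\langle d_iq,t\rangle,\qquad B_i=\langle d_iq,t^0\rangle.$$
These are nonnegative and nondecreasing in $i$. By (4), $\langle d_i,1\rangle\le T\xi$, and so $\langle d_i,q\rangle\le2(j+3)\xi$.

When $e_i$ is computed, both $v_0$ and $v_i$ have been queried. On each query, $q_s$ and $\eta$ agree within $2\tau'$. Hence $\langle d_i,\eta\rangle\le\langle d_i,q\rangle+\xi+4\tau'$. It follows that
$$\begin{aligned}\rho(d_i)&=\langle d_i(\eta-q),g-g^0\rangle-A_i-\langle d_i(\eta-q),t^0\rangle\\&\le(8j+26)\xi+8\tau'-A_i+B_i.\end{aligned}$$
Consequently,
$$\langle v_i(\eta-q),f\rangle\ge\rho(v_0)-\rho(d_i)\ge P+A_i-B_i-(8j+26)\xi-8\tau'.\tag{5}$$

The remaining queries of this step give an upper bound on the same quantity:
$$\begin{aligned}\langle v_i(\eta-q),f\rangle&\le\langle v_ie_i,f\rangle+8\tau'/\tau\\&\le2\xi+\langle v_i|e_i|,t+t^0\rangle+8\tau'/\tau.\end{aligned}\tag{6}$$
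The error terms in (5) and (6) total at most $(8j+28)\xi+16\tau'/\tau$. This is at most $P/4$, because $\lambda_j\ge2^{-j}/3$ gives $P\ge\varepsilon^2/(3k)$. Moreover, $v_i|e_i|=d_{i+1}-d_i$, and $q>2^{-j-1}$ on $Z_j$. Combining (5) and (6) gives
$$2^{j+1}(A_{i+1}+B_{i+1}-A_i-B_i)\ge\tfrac34P+A_i-B_i.\tag{7}$$

*Step 4: the gain.* Let $\delta=u-u'=\max_yd_T$. We show that
$$\langle\delta q,t\rangle\ge2^jP/(4k^2).\tag{8}$$

1. Suppose that $B_T>P/4$. Since $q(x,y_0(x))\ge1/k$,
$$B_T\le k2^{-j}\,\mathbb E[\delta t^0]\le k^22^{-j}\langle\delta q,t\rangle,$$
which gives (8).
2. Suppose that $B_T\le P/4$. Then the right side of (7) is at least $A_i+B_i+P/4$. This quantity therefore grows by a factor $1+2^{-j-1}$ at each step, and by at least $2^{j+3}$ over $T$ steps. Hence $A_T\ge2^{j+1}P-P/2\ge2^jP$. Since $\langle\delta q,t\rangle\ge A_T$, (8) follows.

Finally, $2\mathbb E\delta\le2T\xi\le2^jP/(8k^2)$. Thus
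$$\Gamma(u')-\Gamma(u)\ge\langle\delta q,t\rangle-2\mathbb E\delta\ge\gamma_jR,$$
which proves the claim. ∎

**Proof of Theorem 5.** A phase interrupted after $s$ batches lowers the maximum entropy by at least $c_0s\varepsilon^2$. All interrupted phases together therefore use at most $2\sqrt k/(c_0\varepsilon^2)$ batches. By (3), the last phase uses at most $4\Lambda/\varepsilon^2+\max_jT_j+1=O_k(\varepsilon^{-2})$ batches.

We have $\inf_j\log(1+\gamma_j)/(j+1)>0$. An admissible schedule thus satisfies $\sum_{i<p}(j_i+1)=O_k(\log(2/\varepsilon))$. There are $2^n$ sequences of positive integers with sum at most $n$, so there are $(2/\varepsilon)^{O_k(1)}$ admissible schedules. Each contributes at most $m+1$ queries to a batch.

By (1), the output has risk at most that of $h$ plus $2\tau'\le\varepsilon$. Lemma 7 and the initial smoothing give regret at most $\alpha+4\varepsilon$. ∎

## 5 Lower Bounds

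### 5.1 Tables and Codes

Fix the dimension $d$. Let $n$ be large, $M=2^n$ and $N=\lfloor M^{1/(10d)}\rfloor$. A stage of size $N$ can simulate any smaller one. We first construct functions that a stage cannot detect, by a counting argument in the spirit of Ben-David et al. (2002).

**Lemma 8.** There is a table $\mathsf T\in\{\pm1\}^{M\times M}$ with the following property. Suppose that $x$ has a uniform coordinate $z\in[M]$, independent of its other coordinates. Let $w\in[M]$ be uniform, and suppose that
$$\eta-\eta'=\mathsf T(w,z)\,\psi(x,y),$$
where $|\psi|\le1$ and $\psi$ does not depend on $z$. The function $\psi$ may depend on $w$ and on other random parameters. Then every stage of size $N$ chosen independently of $w$ satisfies
$$\mathbb E\sup_W|\langle\eta-\eta',S(W\Phi,\cdot)\rangle|\le5k/N^2.$$
The same bound holds for $\mathbb E|\langle\eta-\eta',L_h\rangle|$ if $h$ is independent of $w$.

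**Proof.** Condition on the other coordinates and on $y$. It suffices to find a table such that
$$\mathbb E_w\sup_W|\mathbb E_z\mathsf T(w,z)S(W\Phi(z))|\le5/N^2\tag{9}$$
for all $\Phi:[M]\to[-1,1]^N$ and all $1$-Lipschitz $S$ with $|S(0)|\le1$. The assertion about $h$ is the case $S(u)=u_1$.

Consider the matrices with entries $\pm S(W_w\Phi(z))$, with one sign and one $W_w$ for each row. Round $\Phi$ to multiples of $N^{-4}$ and each $W_w$ to multiples of $N^{-3}$. Round the scores and the values of $S$ to multiples of $N^{-2}$. Each entry changes by at most $4/N^2$.

The score grid has at most $(3N^4)^d\le M$ points. There are thus $\exp(O(dMN\log N))$ rounded matrices, all with entries bounded by $2N^2$. By Hoeffding's inequality, a random table has average product greater than $N^{-2}$ with a given one of them with probability at most $\exp(-M^2/(8N^8))$. Since $N\le M^{1/10}$, a union bound proves (9). ∎

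We also use the standard Johnson bound. Suppose that vectors $v_i$ and $g$ have norm at most $1$, and that distinct $v_i$ have inner product at most $\zeta^2/2$ in absolute value. Then
$$\#\{i:|v_i\cdot g|\ge\zeta\}\le2/\zeta^2.\tag{10}$$
Indeed, a suitably signed sum of $p$ such vectors gives $p^2\zeta^2\le p+p^2\zeta^2/2$.

**Lemma 9.** Let $P$ be a distribution on a fixed finite alphabet, let $\Omega$ be a finite set with $|\Omega|\ge2$, and let $K\ge C\zeta^{-4}\log|\Omega|$. There are words $\chi_w$ of length $K$, for $w\in\Omega$, whose symbol frequencies are within $\zeta$ of $P$ in $\ell_1$ and which have the following property. For any functions $g_e:[K]\to[-1,1]$ indexed by symbols, all but $O(\zeta^{-2})$ indices $w$ satisfy
$$\mathbb E_j\,g_{\chi_w(j)}(j)\le\mathbb E_j\sum_eP(e)g_e(j)+\zeta.$$

**Proof.** Draw all symbols independently from $P$. Put $v_{w,e}(j)=\mathbf 1[\chi_w(j)=e]-P(e)$, and let $\zeta'$ be $\zeta$ divided by the alphabet size. By Hoeffding's inequality and a union bound, we can ensure that $|\mathbb E_jv_{w,e}|\le\zeta'$ and $|\mathbb E_jv_{w,e}v_{w',e}|\le\zeta'^2/2$ for all $e$ and $w\ne w'$. Apply (10) to each $g_e$ and sum over $e$. ∎

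We call the indices that violate this inequality *exceptional*.

### 5.2 Losses That Are Not Anchored

**Theorem 10.** If $L$ is not anchored, there is $\varepsilon_0>0$ such that the following holds for every $d$, every $\alpha\in(0,1]$ and all large $n$. Some problem has a $(\mathrm{poly}(n/\alpha),1/\mathrm{poly}(n/\alpha),\alpha)$-learner, but every randomized method with one stage of dimension $d$ and size at most $2^{n/(10d)}$ has worst-case expected regret at least $\varepsilon_0$.

**Proof.** Choose predictions $a\ne b$ that agree on $\mathcal Y_0$. Let $\bar r(q)$ be the average of $r_e(q)$ over $e\in\mathcal A$. There is $\Delta>0$ such that
$$\bar r(q)\ge\Delta\,q(\mathcal Y\setminus\mathcal Y_0)\qquad\text{for all }q.$$
To see this, note that both sides are affine on each polytope $\{q:r_e(q)=0\}$. At each of its finitely many vertices, either $\bar r>0$, or the vertex is an equalizer and both sides vanish.

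*The problem.* Put $\gamma=\Delta/(1+\Delta)$. Apply Lemma 9 with $\Omega=[M]$ and alphabet $\mathcal A\cup\{*\}$. The symbol $*$ has probability $\gamma$, and the other symbols are equally likely. Take $\zeta\le\gamma/2$ to be a small constant multiple of $\alpha$.

Inputs are uniform triples $(j,z,\sigma)\in[K]\times[M]\times\{\pm1\}$. For $w\in[M]$ and $\varsigma=\pm1$, the concept $c_{w,\varsigma}$ predicts $\chi_w(j)$ unless this symbol is $*$. In that case it predicts $a$ or $b$ according to the sign $\varsigma\sigma\mathsf T(w,z)$.

*The learner.* Estimate the label distribution $q_j$ at each position to $\ell_1$ accuracy $\zeta$, obtaining $\hat q_j$. The baseline that predicts optimally for $\hat q_j$ has risk at most $\mathbb E_jH(q_j)+2\zeta$.

At a position with symbol $e\in\mathcal A$, a concept improves on $H(q_j)$ by $g_e(q_j):=-r_e(q_j)$. At a position with symbol $*$, it improves by at most $g_*(q_j):=q_j(\mathcal Y\setminus\mathcal Y_0)$, since $a$ and $b$ agree on $\mathcal Y_0$. By the choice of $\gamma$, we have $\sum_eP(e)g_e\le0$.

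Apply Lemma 9 to the functions $g_e(\hat q_j)$. Outside a known list of $O(\zeta^{-2})$ concepts, no concept beats the baseline by more than $O(\zeta)$. Query the risks of the listed concepts and the baseline, and return the best.

*The lower bound.* Choose $(w,\varsigma)$ uniformly and let $\eta(x,\cdot)=q^{c_{w,\varsigma}(x)}$, so that $c_{w,\varsigma}$ is Bayes optimal. Let $\eta'$ be the average of $\eta$ over $\varsigma$.

By Lemma 8 and Markov's inequality, the answer computed from $\eta'$ is valid for both signs with probability at least $1-5k/N$. Given that answer, the output is independent of $\varsigma$. Its regret, averaged over $\varsigma$, is then at least
$$\frac\gamma2\min_e\frac{r_e(q^a)+r_e(q^b)}2=:2\varepsilon_0>0.$$
Regret is nonnegative in the remaining event, so the theorem follows. ∎

### 5.3 Losses Without an Equalizer

Now assume that $\Delta:=\min_q\bar r(q)>0$. We will hide a chain of secrets in the labels. Erasing any link must hurt the target concept, so that the class stays agnostically learnable. At the same time, discovering only part of the chain must not help the learner. The next lemma supplies both properties.

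Let $\mathrm{OT}(p,q)$ be the least value of $\mathbb E_\pi L$ over couplings $\pi$ of a prediction distribution $p$ and a label distribution $q$. This function is convex, and it is $1$-Lipschitz in $\ell_1$ in each argument. For $\mu\in(0,\infty)^{\mathcal A}$, put
$$J(p,q)=H(q)-\mathrm{OT}(p,q)-\mu\cdot r(q).$$

**Lemma 11.** There are $\mu$, constants $G_0,\kappa>0$, and an affine family of couplings $\pi_s$, $s\in[-1,1]$, with marginals $p_s,q_s$, such that:

(i) $H(q_s)$ is affine in $s$;

(ii) $H(q_0)-\mathbb E_{\pi_0}L-\mu\cdot r(q_0)=G_0$;

(iii) $\frac12J(p_s,q)+\frac12J(p_{-s},q)\le G_0-\kappa s$ for all $q$ and all $s\in[0,1]$.

**Proof.** Let $\beta=\Delta/|\mathcal A|$, let $\mathcal P=\{p:\min_ap_a\ge\beta\}$, and let $G(p)=\max_qJ(p,q)$.

*The value is positive.* For $p\in\mathcal P$, put $\bar q=\sum_ap_aq^a$ and let $e$ be optimal for $\bar q$. Coupling each $a$ with $q^a$ gives
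$$H(\bar q)-\mathrm{OT}(p,\bar q)\ge\sum_ap_ar_e(q^a)\ge\beta\min_{e'\ne a}r_{e'}(q^a)>0.$$
So $G>0$ on $\mathcal P$ for all sufficiently small $\mu$.

*The maximizer must move.* For each $a$, some $p\in\mathcal P$ has $p_a\ge1-\Delta$. For that $p$, we have $J(p,q)\le\Delta-r_a(q)$, so every maximizer has $r_a(q)<\Delta$. Since $\bar r\ge\Delta$, no single vector $r(q)$ occurs at maximizers for all $p\in\mathcal P$.

*A linear program.* Let $\mathcal Q$ be the polytope of pairs $(\pi,v)$ such that $\pi$ has prediction marginal in $\mathcal P$ and $0\le v\le L(a,q_\pi)$ for all $a$. Here $q_\pi$ is the label marginal. Put
$$\varrho=(L(a,q_\pi)-v)_a,\qquad F=v-\mathbb E_\pi L-\mu\cdot\varrho.$$
On the slice with prediction marginal $p$, the maximum of $F$ is $G(p)$. Every maximizer has $v=H(q_\pi)$ and $\varrho=r(q_\pi)$.

The slices have finitely many edge directions, because their constraint normals are fixed. Choose $\mu$ outside finitely many hyperplanes, so that $F$ changes along every edge direction that changes $\varrho$. Then $\varrho$ has a single value $r^*(p)$ on the optimal face of each slice.

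By duality, $G$ is a minimum of finitely many affine functions $G_i$. The optimal points of all slices therefore form a finite union of faces $\{F=G_i(p)\}$ of $\mathcal Q$. If $\varrho$ were constant on each of these faces, the level sets of $r^*$ would be finitely many disjoint closed sets covering the connected set $\mathcal P$. Then $r^*$ would be constant, which we have excluded.

Some such face thus contains a segment $(\pi_s,v_s)$ along which $\varrho$ is not constant. On it, $H(q_s)$, $G(p_s)$ and $r^*(p_s)$ are affine. This gives (i) and (ii), with $G_0=G(p_0)$.

*Linear growth.* Hoffman's bound (1952) states that the distance from $x$ to a nonempty polyhedron $\{Ax\le b\}$ is at most $C\|(Ax-b)_+\|$, where $C$ depends only on $A$. Applying it to the optimal face of a slice gives
$$\|r(q)-r^*(p)\|\le C'\,(G(p)-J(p,q)),$$
with $C'$ independent of $p$ and $q$. Add this inequality for $p_s$ and $p_{-s}$. Since $\|r^*(p_s)-r^*(p_{-s})\|$ is a positive multiple of $s$, (iii) follows. ∎

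**Theorem 12.** If $L$ has no equalizer, there are $c,\varepsilon_0>0$ such that, for every $d$, every $\varepsilon\in(0,\varepsilon_0)$ and all large $n$, some problem has both of the following properties.

(a) For every $\alpha\in(0,1]$, it has a $(\mathrm{poly}(n/\varepsilon),\ \alpha/\mathrm{poly}(n/\varepsilon),\ \alpha)$-learner.

(b) Every randomized method with at most $c/\varepsilon^2$ stages of dimension $d$ and size at most $2^{n/(10d)}$ has worst-case expected regret greater than $\varepsilon$.

**Proof.** Take the objects of Lemma 11. Let $\delta$ be the reciprocal of a large integer, and put $\ell=\lfloor1/(2\delta^2)\rfloor$ and $Z=1+\|\mu\|_1$. Define $\omega\in(0,1)$ and $\gamma$ by
$$\omega\,\frac{G_0-\kappa\delta/4}{Z}=(1-\omega)\Delta,\qquad\gamma=\frac{\omega\kappa\delta}{4Z}.\tag{11}$$
Then $\omega$ is bounded below by a constant, so $\gamma=\Theta(\delta)$. Choose $\delta=\Theta(\varepsilon)$ with $\gamma>2\varepsilon$. Let $\zeta$ be a sufficiently small constant multiple of $\delta$. All $o(1)$ terms refer to $n\to\infty$.

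*The problem.* Concepts are indexed by $w=(w_1,\dots,w_\ell)\in[M]^\ell$, and we put $w_0=1$. We use three codes of length $K=O(\ell n/\zeta^4)$.

- The words $\chi^0_w$ come from Lemma 9 with the uniform distribution on $\mathcal A$.
- The words $\chi^1_w$ come from Lemma 9 with $P(*)=1/Z$ and $P(a)=\mu_a/Z$.
- Each prefix $w_{\le t}$ has a word $B_{w_{\le t}}\in\{\pm1\}^K$. Distinct prefixes have words with correlation at most $\zeta^2/2$ in absolute value. Random words have this property.

An input has independent coordinates: a type $\iota\in\{0,1\}$ with $\Pr[\iota=1]=\omega$, uniform positions $j,i\in[K]$, and uniform pairs $(z_t,\sigma_t)\in[M]\times\{\pm1\}$ for $1\le t\le\ell+n$. Define bits
$$b_t=\begin{cases}\sigma_t\mathsf T(w_{t-1},z_t)\,B_{w_{\le t}}(i),&t\le\ell,\\ \sigma_t\mathsf T(w_\ell,z_t),&t>\ell.\end{cases}$$
Given $w,\iota,j,i$, these are independent uniform signs.

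The first $\ell$ bits drive a walk that starts at $0$, takes steps $\delta b_t$, and stops on reaching $\pm1$. Let $s$ be its final position. Then $\mathbb Es=0$ and $\mathbb Es^2\le\ell\delta^2\le1/2$. The walk therefore stops with probability at most $1/2$, and for each $t\le\ell$,
$$\mathbb E[s\mid b_t=\pm1]=\pm\delta_t,\qquad\delta_t=\delta\Pr[\text{step }t\text{ is taken}]\in[\delta/2,\delta].\tag{12}$$
A fixed rule uses the last $n$ bits to sample a pair $(a^*,y^*)$ whose law, given the first $\ell$ bits, is within $o(1)$ of $\pi_s$. The concept $c_w$ predicts $\chi_w^\iota(j)$, or $a^*$ if this symbol is $*$.

*Proof of (a).* Let $\eta$ be arbitrary, and let $q_{\iota j}$ be the label distribution given $(\iota,j)$. Estimate these distributions to $\ell_1$ accuracy $\min(\zeta,\alpha/4)$. The baseline that predicts optimally for the estimates has risk at most $\mathbb EH(q_{\iota j})+\alpha/2$.

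Define the *strength* of a prefix $w_{\le t}$ as
$$\sum_y\mathbb E_j\big|\mathbb E[b_t\,\eta(x,y)\mid\iota=1,j]\big|.$$
At most $2k/\zeta^2$ prefixes of each length have strength at least $k\zeta$. To see this, fix $y$ and multiply each candidate bit $b_t$ by the sign, depending on $j$, of the inner expectation. The resulting functions have pairwise correlations at most $\zeta^2/2$ in absolute value, because of the code $B$. Hence (10) applies.

The strengths of all children of $w_{\le t-1}$ are determined by $kK^2$ queries. These are $\sigma_t\mathsf T(w_{t-1},z_t)$ times the indicator of $\iota=1$ and of a value of $(j,i,y)$. Tolerance $\omega\zeta/K^2$ estimates every such strength within $k\zeta$.

Starting from the empty prefix, keep the children whose estimated strength is at least $2k\zeta$. This uses $\mathrm{poly}(n/\varepsilon)$ queries and keeps $O(\zeta^{-2})$ complete indices.

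Suppose that $w$ is not kept. Then some prefix $w_{\le t}$ has strength at most $3k\zeta$. This means that conditioning on either value of $b_t$ changes $q_{1j}$ by at most $3k\zeta$ in $\ell_1$, on average over $j$. By (12), the same conditioning gives $a^*$ the law $p_{\pm\delta_t}+o(1)$.

By convexity, $\mathrm{OT}(p_s,q)+\mathrm{OT}(p_{-s},q)$ is nondecreasing for $s\in[0,1]$. Bounding the loss at positions with symbol $*$ by the optimal coupling therefore gives
$$\mathbb EH(q_{\iota j})-\langle\eta,L_{c_w}\rangle\le\mathbb E\,g_{\chi^\iota_w(j)}(q_{\iota j})+O(\zeta),\tag{13}$$
where $g_a=-r_a$ for $a\in\mathcal A$ and
$$g_*(q)=H(q)-\tfrac12\mathrm{OT}(p_{\delta/2},q)-\tfrac12\mathrm{OT}(p_{-\delta/2},q).$$

For every $q$, the mean of $g_e(q)$ under the type-$0$ symbol distribution is at most $-\Delta$. Under the type-$1$ distribution, it is at most $(G_0-\kappa\delta/2)/Z$, by Lemma 11(iii). By (11), the weighted sum of these two bounds is $-\gamma$.

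Apply Lemma 9 to each type, using the estimates of $q_{\iota j}$. Outside a known list of $O(\zeta^{-2})$ exceptional indices, the right side of (13) is at most $-\gamma+O(\zeta)\le0$.

Thus every concept with risk below $\mathbb EH(q_{\iota j})$ is kept or exceptional. Query the risks of these concepts and the baseline with tolerance $\alpha/4$, and return the best. Its regret is at most $\alpha$.

*Proof of (b).* Let $q^\circ$ minimize $\bar r$. Under $\eta_w$, type-$0$ labels have law $q^\circ$, and type-$1$ labels equal $y^*$. Put
$$V=(1-\omega)H(q^\circ)+\omega H(q_0).$$
By the symbol frequencies, Lemma 11(ii) and (11),
$$\langle\eta_w,L_{c_w}\rangle\le V+(1-\omega)\Delta-\omega G_0/Z+O(\zeta)=V-\gamma+O(\zeta).\tag{14}$$

Choose $w$ uniformly. Let $\eta^{(t)}$ be the conditional distribution obtained by replacing all bits after $b_t$ with fresh random signs. Then $\eta^{(\ell+n)}=\eta_w$, and for $t\le\ell$, $\eta^{(t)}$ depends only on $w_{\le t}$. Each difference $\eta^{(t)}-\eta^{(t-1)}$ is $b_t$ times a function of the type, the label and the earlier bits, bounded by $1$. For $t\ge2$, it has the form required by Lemma 8, with coordinate $z_t$ and table row $w_{\min(t-1,\ell)}$.

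Consider a method with $\ell-1$ stages, and an ideal run in which stage $t$ is answered exactly according to $\eta^{(t)}$. The choice of stage $t$ then depends only on $w_{\le t-1}$ and the method's randomness. Every bit after $b_t$ uses a table row among $w_t,\dots,w_\ell$.

By telescoping, Lemma 8 and Markov's inequality, all ideal answers are valid for $\eta_w$ except with probability at most $5k\ell(\ell+n)/N=o(1)$. Let the actual oracle give the ideal answer whenever it is valid.

The ideal output $h$ is independent of $w_\ell$. By Lemma 8, its expected risks under $\eta_w$ and $\eta^{(\ell)}$ differ by $o(1)$. Under $\eta^{(\ell)}$, the label law at a type-$1$ input is $q_s+o(1)$. By Lemma 11(i), every predictor then has risk at least
$$(1-\omega)H(q^\circ)+\omega\,\mathbb EH(q_s)-o(1)=V-o(1).$$
With (14), the expected regret is at least $\gamma-O(\zeta)-o(1)\ge\gamma/2>\varepsilon$. Since $\ell-1=\Omega(\varepsilon^{-2})$, the proof is complete. ∎

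The regret $\alpha$ in part (a) is arbitrarily small. The lower bound therefore persists even if a simulation may lose any constant factor in regret, as in Theorem 4.

## 6 Conclusions

With a known input distribution, adversarial prediction matches every agnostic statistical query learner after $O(1/\varepsilon^2)$ rounds of feature selection, for every loss matrix. If the loss has no equalizer, no choice of Lipschitz surrogate or prediction rule improves this order without exponential size. One fixed feature map suffices exactly for the anchored losses.

These results give a dichotomy between one stage and $\Theta(1/\varepsilon^2)$ stages for almost every loss matrix, because when the entries of each column are distinct, any equalizer makes the loss anchored. The dichotomy also holds for every loss whose symmetries act transitively on the labels, since $\mathcal Y_0$ is then empty or all of $\mathcal Y$.

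Three questions remain. For losses that have an equalizer but are not anchored, we have shown only that the number of stages lies between two and $O(1/\varepsilon^2)$. We do not know whether the one-stage surrogate can be convex for every anchored loss. Finally, our hard classes use random tables, and it would be useful to find natural classes with the same behavior.
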